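# Gaussian Weight Changes in Mirror Descent Follow from Conditioning on the Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pogodin et al. (2024) proposed that the geometry of synaptic plasticity can be identified from the distribution of weight changes. Their proposal rests on a theorem: in overparametrized linear regression, the linearized weight change of mirror descent converges, in the dual space, to a Gaussian process. However, the proof sums over dependent data points, so it needs a central limit theorem for exchangeable arrays and several pages of moment calculations. Here we condition on the inputs and sum over the weights, which are independent. The whole theorem then follows from one variance bound and the expansion of a characteristic function. The proof needs two moments of the weights instead of eight. For $N$ data points and $D$ weights, it allows $N=o(D^{1/3})$ instead of $N=o(D^{1/(5+\delta)})$. An optional further estimate gives $N=o(D^{1/2})$, and an example shows that this range is optimal under the stated assumptions.

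## 1 Introduction

A model of learning by small synaptic changes has to specify how the size of a change is measured. Mirror descent encodes this choice in a potential $\phi$, whose gradient maps the weights to a dual space. Pogodin et al. (2024) showed that, to first order, learning adds an asymptotically Gaussian vector to the dual weights. One can therefore test a candidate potential by asking whether it makes the observed changes Gaussian.

Their proof writes each weight change as a sum with one term per data point. All terms involve the same teacher and initial weights, so they are dependent, and most of the proof is spent controlling this dependence.

Here we exchange the order of summation. Once the inputs are fixed, the same quantity is a linear combination of i.i.d. weights with uniformly small coefficients. Its variance is a quadratic form in the Gram matrix of the inputs. The proof has to control a Gram matrix anyway, in order to remove a matrix inverse, and a single estimate serves both purposes.

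### 1.1 Related work

The result we reprove is Theorem 1 of Pogodin et al. (2024), as formalized in their Appendix A. Theirs is the only earlier proof we know of. Following Matthews et al. (2018), it uses the exchangeable central limit theorem (CLT) of Blum et al. (1958). We keep its idea of replacing the inverse Gram matrix by the identity. The entrywise variance bound in our Lemma 1 also appears there, and we give a short proof of it.

Conditioning first, and then showing that the conditional variance concentrates, is a standard method for wide random networks (Lee et al., 2018). Hanin (2021) used it to avoid the exchangeable CLT of Matthews et al., and this is the closest precedent for our simplification. The normality of weighted i.i.d. sums with small coefficients is classical (Eicker, 1963; Hájek & Šidák, 1967). We include the argument.

Finally, Gram matrices of a few high-dimensional samples are known to be close to a multiple of the identity (Hall et al., 2005). McRae et al. (2022) prove a second-moment bound similar to Lemma 1. They also use nearly coinciding samples to show that Fourier features need $D\gtrsim N^2$ for a well-conditioned Gram matrix. Our example in Appendix B adapts that idea to the Gaussian limit.

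## 2 Mirror descent framework

Let $\phi(\mathbf w)=\sum_d f(w_d)$ be the potential. For a loss $l$, mirror descent takes gradient steps in the dual variable:
$$\nabla\phi(\mathbf w^{t+1})=\nabla\phi(\mathbf w^t)-\eta\,\nabla l(\mathbf w^t).$$
Consider linear regression with inputs $\mathbf X\in\mathbb R^{N\times D}$ and labels $\mathbf y\in\mathbb R^N$. Every gradient lies in the row space of $\mathbf X$, so the total dual change has the form $\mathbf X^\top\lambda$ (Gunasekar et al., 2018). To first order, the final weights are $\mathbf w^0+\mathbf H\mathbf X^\top\lambda$, where $\mathbf H$ is diagonal with $H_{dd}=1/f''(w^0_d)$. Requiring these weights to fit the labels gives
$$\widehat\lambda=(\mathbf X\mathbf H\mathbf X^\top)^{-1}(\mathbf y-\mathbf X\mathbf w^0).$$
As in Pogodin et al., the theorem concerns the linearized change $\mathbf X^\top\widehat\lambda$.

## 3 Distribution of weight changes in mirror descent

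**Theorem 1 (Informal).** *Let the inputs be i.i.d., with bounded, standardized, weakly correlated coordinates and covariance $\Sigma$. Let $\mathbf y=\mathbf X\mathbf w^*$, where $\mathbf w^*-\mathbf w^0$ has i.i.d. centered entries of variance $\sigma^2/D$. Let $h=\mathbb E H_{dd}$, and suppose that $H_{dd}/h$ has bounded variance. If $N,D\to\infty$ with $N=o(D^{1/3})$, then*
$$\frac{Dh}{\sqrt N}\,\mathbf X^\top\widehat\lambda\ \longrightarrow_d\ \mathcal{GP}(0,\sigma^2\Sigma).$$
*In particular, each entry converges to $\mathcal N(0,\sigma^2)$.*

*Proof sketch.* Both $\mathbf X\mathbf H\mathbf X^\top/(Dh)$ and $\mathbf X\mathbf X^\top/D$ are close to the identity. The first fact lets us drop the inverse from $\widehat\lambda$. Given $\mathbf X$, what remains is a weighted sum of i.i.d. variables with small coefficients. The second fact identifies its variance. ∎

The formal statement and complete proof are in Appendix A, followed by the version for generic labels.

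**Comparison with the original proof.** To apply the exchangeable CLT to summands $R_n$, Pogodin et al. estimate four moments of $R_n$ and the mixed moments $\mathbb E R_nR_m$ and $\mathbb E R_n^2R_m^2$. They then pass to the limit by uniform integrability. None of these steps occurs below. We reach the same conclusion under weaker hypotheses:

| | Pogodin et al. | Appendix A below |
|---|---|---|
| Dataset size | $o(D^{1/(5+\delta)})$ | $o(D^{1/3})$ |
| Finite moments of the weights | 8 | 2 |
| Almost sure invertibility of $\mathbf X\mathbf H\mathbf X^\top$ | assumed | not needed |
| Convergence in probability of individual summands | assumed | not needed |

**Scaling of the dataset size.** Pogodin et al. suggested that their growth condition could be relaxed. Appendix B extends the theorem to $N=o(D^{1/2})$ with no new assumptions, and shows that it can fail when $N$ is of order $D^{1/2}$. The proof of Theorem 1 does not use that appendix.

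## 4 Discussion

The proof separates the roles of the two limits. Large $D$ produces the Gaussian shape, because many independent weights contribute to each change. Large $N$ makes the covariance deterministic, through the law of large numbers. The potential survives only in the scale $h$. Like the original result, ours does not bound the error of the linearization in Section 2.

# Appendices

## A Convergence of weight changes

The proof has three steps.

- **Lemma 1** shows that the Gram matrices are close to the identity.
- **Lemma 2** finds the Gaussian limit with the inverse omitted.
- **Theorem 1** puts the inverse back.

**Setup.** The inputs $x^1,\dots,x^N$ are independent copies of a process $x=(x_d)_{d\ge1}$, and $\Sigma_{de}=\mathbb E\,x_dx_e$. The matrix $\mathbf X$ has entries $x^n_d$ for $n\le N$ and $d\le D$. We assume the following, with constants $B,c,\kappa$ that do not depend on $N$ or $D$.

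**(A1)** For every $d$, we have $\mathbb E x_d=0$, $\mathbb E x_d^2=1$, $|x_d|\le B$, and
$$\sum_e\Sigma_{de}^2\le c,\qquad \sum_e\big|\mathrm{Cov}(x_d^2,x_e^2)\big|\le c.$$

**(A2)** The weights are $w^*_d=W^*_d/\sqrt D$ and $w^0_d=W^0_d/\sqrt D$, and $\mathbf y=\mathbf X\mathbf w^*$. The pairs $(W_d^*,W_d^0)$ are i.i.d. with a fixed law and are independent of the inputs. The difference $u_d=W^*_d-W^0_d$ has mean zero and variance $\sigma^2<\infty$.

**(A3)** The mean $h=\mathbb E H_{dd}$, which may depend on $D$, is finite and nonzero. The ratio $g_d=H_{dd}/h$ has variance at most $\kappa$.

These conditions all hold in the formal setting of Pogodin et al. Their main-text condition $\sum_e|\Sigma_{de}|\le c$ implies the one in (A1), since $|\Sigma_{de}|\le1$.

Put
$$\mathbf A=\frac{\mathbf X\mathbf H\mathbf X^\top}{Dh},\qquad \mathbf A_0=\frac{\mathbf X\mathbf X^\top}{D},\qquad \mathbf r=\mathbf y-\mathbf X\mathbf w^0=\frac{\mathbf X\mathbf u}{\sqrt D}.$$
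The scaled weight change is the process
$$Z_d=\frac1{\sqrt N}\sum_{n=1}^N x^n_d\,(\mathbf A^{-1}\mathbf r)_n,\qquad d\ge1.$$
Its first $D$ coordinates are $\frac{Dh}{\sqrt N}\mathbf X^\top\widehat\lambda$. If $\mathbf A$ is singular, set $Z=0$.

As in the original theorem, convergence of processes means weak convergence in $\mathbb R^{\mathbb N}$ with the product topology. This is equivalent to convergence of all finite-dimensional distributions (Billingsley, 1999, Section 2). By the Cramér–Wold device, it suffices to find the limit of $\alpha^\top Z$ for each finitely supported $\alpha$.

Fix such an $\alpha$, and take $D$ large enough to cover its support. Let $K=B\|\alpha\|_1$ and $\mathbf v=\mathbf X\alpha/\sqrt N$, so that $\alpha^\top Z=\mathbf v^\top\mathbf A^{-1}\mathbf r$. The variables $\alpha^\top x^n$ are i.i.d. and bounded by $K$. Hence
$$|v_n|\le K/\sqrt N,\qquad \|\mathbf v\|\le K,\qquad \|\mathbf v\|^2\longrightarrow_p\alpha^\top\Sigma\alpha, \tag{1}$$
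where the limit is the law of large numbers as $N\to\infty$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $O_p$ denotes a bound in probability.

**Lemma 1.** *Let $C=c+\kappa B^4$. Then $\mathbb E(A_{nm}-\delta_{nm})^2\le C/D$ for all $n,m$, and $\|\mathbf A-\mathbf I\|=O_p(N/\sqrt D)$. The same holds for $\mathbf A_0$.*

*Proof.* Write $A_{nm}=\frac1D\sum_{d\le D}g_dY_d$ with $Y_d=x_d^nx_d^m$. The $g_d$ have mean one and are independent of each other and of $\mathbf X$, so $\mathbb E A_{nm}=\delta_{nm}$. The covariance $\mathrm{Cov}(Y_d,Y_e)$ equals $\Sigma_{de}^2$ if $n\ne m$, and $\mathrm{Cov}(x_d^2,x_e^2)$ if $n=m$. Conditioning on $\mathbf X$, the law of total variance gives
$$\mathrm{Var}\,A_{nm}=\frac1{D^2}\sum_{d,e\le D}\mathrm{Cov}(Y_d,Y_e)+\frac1{D^2}\sum_{d\le D}\mathrm{Var}(g_d)\,\mathbb E Y_d^2\le\frac CD.$$
Summing over entries, $\mathbb E\|\mathbf A-\mathbf I\|^2\le\mathbb E\|\mathbf A-\mathbf I\|_F^2\le CN^2/D$, and Markov's inequality applies. For $\mathbf A_0$, take $g_d=1$. ∎

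The next lemma replaces the exchangeable CLT.

**Lemma 2.** *If $N\to\infty$ and $N^2/D\to0$, then $\mathbf v^\top\mathbf r\longrightarrow_d\mathcal N(0,\sigma^2\alpha^\top\Sigma\alpha)$.*

*Proof.* We have $\mathbf v^\top\mathbf r=\sum_{d\le D}b_du_d$, where $\mathbf b=\mathbf X^\top\mathbf v/\sqrt D$ depends only on $\mathbf X$. By (1) and Lemma 1,
$$\max_d|b_d|\le BK\sqrt{N/D}\to0,\qquad \|\mathbf b\|^2=\|\mathbf v\|^2+\mathbf v^\top(\mathbf A_0-\mathbf I)\mathbf v\longrightarrow_p\alpha^\top\Sigma\alpha.$$
Since $u_d$ is centered with variance $\sigma^2$, its characteristic function satisfies $\psi(s)=\exp\big(-(\sigma^2/2+o(1))s^2\big)$ as $s\to0$. So for fixed $t$,
$$\mathbb E\big[e^{it\,\mathbf v^\top\mathbf r}\,\big|\,\mathbf X\big]=\prod_{d\le D}\psi(tb_d)=\exp\Big(-\big(\tfrac{\sigma^2}2+o(1)\big)t^2\|\mathbf b\|^2\Big)\longrightarrow_p e^{-t^2\sigma^2\alpha^\top\Sigma\alpha/2}. \tag{2}$$
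The $o(1)$ is uniform in $\mathbf X$ because the bound on $\max_d|b_d|$ is deterministic. The left side of (2) has modulus at most one, so its expectation converges to the same limit. Lévy's continuity theorem finishes the proof. ∎

**Theorem 1.** *Assume (A1)–(A3). If $N\to\infty$ and $N^3/D\to0$, then $\mathbf A$ is invertible with probability tending to one, and $Z\longrightarrow_d\mathcal{GP}(0,\sigma^2\Sigma)$.*

*Proof.* By Lemma 1, $\|\mathbf A-\mathbf I\|\le\frac12$ with probability tending to one. On this event $\mathbf A$ is invertible with $\|\mathbf A^{-1}\|\le2$, so
$$|\alpha^\top Z-\mathbf v^\top\mathbf r|=|\mathbf v^\top(\mathbf I-\mathbf A)\mathbf A^{-1}\mathbf r|\le2\,\|(\mathbf A-\mathbf I)\mathbf v\|\,\|\mathbf r\|. \tag{3}$$
By (1) and Lemma 1, $\|(\mathbf A-\mathbf I)\mathbf v\|=O_p(N/\sqrt D)$. Also $\mathbb E\|\mathbf r\|^2=\sigma^2\,\mathbb E\operatorname{tr}\mathbf A_0=N\sigma^2$, so $\|\mathbf r\|=O_p(\sqrt N)$. The right side of (3) is therefore $O_p(\sqrt{N^3/D})$ and tends to zero in probability. Lemma 2 and Slutsky's theorem give $\alpha^\top Z\longrightarrow_d\mathcal N(0,\sigma^2\alpha^\top\Sigma\alpha)$, as required. ∎

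**Remark.** Both $\mathbf A$ and $\mathbf r$ depend on the initial weights. This causes no difficulty, since (3) is a pointwise inequality and $O_p$ bounds multiply without any independence.

Pogodin et al. also state a version without teacher weights. The same proof covers it, and the labels need not be bounded.

**Theorem 2.** *In Theorem 1, set $W^*_d=0$, so that $\sigma^2=\mathbb E(W_d^0)^2$. Replace the labels by i.i.d. variables $y^n$ that are independent of the inputs and weights, and whose fixed law has mean zero and variance $\sigma_y^2<\infty$. Then $Z\longrightarrow_d\mathcal{GP}\big(0,(\sigma^2+\sigma_y^2)\Sigma\big)$.*

*Proof.* Now $\mathbf r=\mathbf y+\mathbf X\mathbf u/\sqrt D$ and $\mathbb E\|\mathbf r\|^2=N(\sigma^2+\sigma_y^2)$, so (3) still tends to zero in probability. Let $\psi_y$ be the characteristic function of a label. The conditional expectation in (2) gains the factor
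$$\prod_{n\le N}\psi_y(tv_n)=\exp\Big(-\big(\tfrac{\sigma_y^2}2+o(1)\big)t^2\|\mathbf v\|^2\Big)\longrightarrow_p e^{-t^2\sigma_y^2\alpha^\top\Sigma\alpha/2},$$
where both steps use (1). The rest of the proof is unchanged. ∎

## B Optimal scaling of the dataset size

The condition $N^3/D\to0$ was used only to bound the right side of (3). Estimating $\|(\mathbf A-\mathbf I)\mathbf v\|$ directly gains a factor of $\sqrt N$.

**Proposition 1.** *Theorems 1 and 2 hold whenever $N\to\infty$ and $N^2/D\to0$.*

*Proof.* Let $a_n=\alpha^\top x^n$, so that $\mathbf a=\sqrt N\,\mathbf v$ and $|a_n|\le K$. Since $\|\mathbf r\|=O_p(\sqrt N)$, it suffices by (3) to show that $\mathbb E\|(\mathbf A-\mathbf I)\mathbf a\|^2\to0$.

The coordinates of $(\mathbf A-\mathbf I)\mathbf a$ are identically distributed. The first is $(A_{11}-1)a_1+S$, where $S=\sum_{n\ge2}A_{1n}a_n$. Given $x^1$ and $\mathbf H$, the terms of $S$ are i.i.d. with mean
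$$\mu=\frac1D\sum_{d\le D}g_d\,x^1_d\,q_d,\qquad q=\Sigma\alpha.$$
Lemma 1 therefore gives $\mathbb E S^2\le NK^2C/D+N^2\,\mathbb E\mu^2$.

By (A1), $\|q\|\le\sqrt c\,\|\alpha\|_1$ and $\sum_{d,e\le D}\Sigma_{de}^2\le cD$. By Cauchy–Schwarz over the pairs $(d,e)$,
$$\mathbb E\mu^2=\frac1{D^2}\sum_{d,e\le D}\mathbb E[g_dg_e]\,\Sigma_{de}\,q_dq_e\le\frac{(1+\kappa)\sqrt{cD}\,\|q\|^2}{D^2}=O(D^{-3/2}).$$
Consequently,
$$\mathbb E\|(\mathbf A-\mathbf I)\mathbf a\|^2\le2N\Big(\frac{K^2C}{D}+\mathbb E S^2\Big)=O\Big(\frac{N^2}D+\Big(\frac{N^2}{D}\Big)^{3/2}\Big)\to0.\qquad∎$$

Beyond this range, two inputs can nearly coincide and destroy the limit.

**Proposition 2.** *There is a model satisfying (A1)–(A3), with $\Sigma=\mathbf I$, Gaussian weights and the Euclidean potential, that has the following property. If $N\to\infty$, $N/D\to0$ and $N^2\ge\varepsilon D$ for a fixed $\varepsilon>0$, then $Z_1$ has no limit in distribution.*

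*Proof.* **The model.** Take independent uniform signs $s_0,s_1,\dots$. Let $\chi_d$ be the product of the $s_k$ over the positions $k$ of the ones in the binary expansion of $d$. These Walsh variables are centered and orthonormal. Let $\eta_d$ be i.i.d. uniform on $[-1,1]$ and independent of the signs, and set
$$x_d=\chi_d\sqrt{1+\eta_d/d}.$$
Then $\Sigma=\mathbf I$ and the squares $x_d^2$ are independent, so (A1) holds with $B=\sqrt2$ and $c=1$. Take $f(w)=w^2/2$, so that $\mathbf H=\mathbf I$. Let $W_d^*$ and $W^0_d$ be independent $\mathcal N(0,\frac12)$ variables.

Given the signs, the entries of $\mathbf X$ have a joint density, so $\mathbf X$ almost surely has rank $N$ once $N\le D$. Let $\mathbf P$ be the orthogonal projection onto its row space. Then $Z_1=\sqrt{D/N}\,(\mathbf P\mathbf u)_1$. Given $\mathbf X$, this is a centered Gaussian with variance $(D/N)P_{11}$.

**A collision.** The variables $\chi_1,\dots,\chi_D$ depend only on the first $\lfloor\log_2D\rfloor+1$ signs, which have at most $2D$ equally likely patterns. By the birthday bound, for $N\ge2$, two samples share a pattern with probability at least
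$$1-e^{-N(N-1)/(4D)}\ge1-e^{-\varepsilon/8}.$$
On this event, let $(n,m)$ be the first such pair, and let $\mathbf z$ be the difference of rows $n$ and $m$ of $\mathbf X$. Since $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$, we have $|z_d|\le2/d$, and so $\|\mathbf z\|^2<7$.

The pair was chosen using the signs alone. Hence, with conditional probability $1/16$, we have $\eta_1^n\ge0$ and $\eta_1^m\le-\frac34$, which gives $|z_1|\ge\frac12$. As $\mathbf z$ lies in the row space, it follows that $P_{11}\ge z_1^2/\|\mathbf z\|^2\ge1/28$.

Thus, with probability at least $(1-e^{-\varepsilon/8})/16$, the conditional law of $Z_1$ is Gaussian with variance at least $D/(28N)\to\infty$. The laws of $Z_1$ are therefore not tight. ∎
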